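# Black-Box Limits on Reusing Stale Values in Provably Correct Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of moving between the branches of a conditional during MCMC inference for probabilistic programs. The InferX sampler of Hur, Nori, Rajamani and Samuel discards *stale values*, those left by earlier visits to another branch. We ask how much a correct sampler can gain by keeping them. Our programs have two branches, each of which tosses $n$ coins, and InferX mixes in polynomial time inside each branch. A sampler is given one valid run of each branch and has black-box access to the program. Let $N=2^n$.

First, a sampler that stores only one valid run per branch, one of them being its current run, either needs $\Omega(N)$ runs to change branch in the worst case or can be as biased as a coin toss. Second, a separate pool of $M\le N$ stale runs per branch reduces the cost, after the pool is collected, to $(N/M)^{2/3}$. This is optimal for correct Markov kernels that make one run per step, even if the pool is replaced by as many bits of arbitrary advice. Third, correct Markov kernels with $S$ bits of advice and any fixed budget of runs per step spend $(N/(S+n))^{1/3}$ runs per change of branch in the worst case, even when the branch probabilities are known exactly. The last two results hold up to factors polynomial in $n$.

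## 1 Introduction

Many probabilistic programming tools perform inference by running a program repeatedly and perturbing the values of an earlier run. Conditionals make this difficult. When execution enters a branch that the previous run did not take, that run may say nothing about which values are plausible there.

A natural remedy is to start from the values left by the last visit to that branch. Hur, Nori, Rajamani and Samuel [11] attribute this rule to earlier tools [18, 21], and their experiments show that it gives wrong answers. Their Metropolis–Hastings (MH) sampler InferX consults only the last accepted run. They prove it correct, and they assert that using any other run leads to an incorrect distribution.

This leaves three questions. Could a better acceptance rule repair the earlier bookkeeping? Can stale values be used correctly in some other way? If so, how much do they help?

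In this paper, we answer these questions for black-box samplers of a single discrete conditional. We assume that InferX is efficient within each branch, so that all the difficulty comes from the conditional. The earlier bookkeeping cannot be repaired: any rule that is more accurate than a coin toss loses the benefit of the stale value (Theorem 5.1). One additional stored run removes this obstacle. We give a correct sampler that uses a pool of stale runs (Theorem 4.1), and a matching lower bound for kernels that make one run per step (Theorem 5.2). The two bounds agree, up to polynomial factors in $n$, for all sizes of the pool and of the branches.

Finally, we allow many runs per step, as in annealed reversible jump methods. For Markov kernels with a fixed budget per step, the cost remains exponential in $n$ (Theorem 5.3), and we find its exponent when the advice is short (Theorem 4.2). The hard programs have known branch probabilities, so approximate sampling from them is easy. The exponential cost is due to the guarantee that InferX offers, namely that the kernel is correct on every program.

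## 2 Overview

In this section, we describe our programs and explain the results through two examples.

```
1: b ~ Bernoulli(0.5);
2: if (b == 0) then { x = Coins(n); c ~ Bernoulli(w0(x)); }
3: else             { x = Coins(n); c ~ Bernoulli(w1(x)); }
4: observe(c);
5: return b;
```
**Figure 1** A conditional. `Coins(n)` abbreviates a loop that tosses $n$ fair coins.

Figure 1 is a discrete analogue of the mixture example in [11]. The functions $w_0,w_1$ are computed by deterministic code, and a run $(b,x)$ has probability proportional to $w_b(x)$.

**Example 1 (a hidden run).** Suppose each branch has one run of weight 1, and all other weights are 0. A sampler that remembers both runs would like to switch freely between them. Now add a second run of weight 1 to branch 0, at an unknown location. The sampler meets it only once in about $N$ attempts, and in between it behaves as before. It spends half its time in branch 0, whereas the right answer is $2/3$.

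The error disappears if the two remembered runs are stored *separately* from the current run, and the cheap jump is allowed only between them. When the current run is the third one, the sampler has to wait, and this restores the missing probability.

**Example 2 (unequal branches).** Suppose the branches are equally likely, and are uniform on sets of sizes $m_0\ge m_1$. Store $M\le m_1$ runs of each. An MH jump must be proposed in both directions, and each direction can use a stored run or a blind guess.

| Proposal into branch 0 | Proposal into branch 1 | Order of the jump rate |
|---|---|---|
| blind | blind | $m_1/N$ |
| stored | stored | $M/m_0$ |
| blind | stored | $(M/m_1)(m_0/N)$ |

The product of the three rates is $M^2/N^2$, so one of them is at least $(M/N)^{2/3}$.

**Algorithm.** Our sampler mixes blind and stored proposals, and so obtains the best of the three rates. The lower bound shows that no other proposal scheme improves on this by more than a polynomial factor.

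## 3 Probabilistic Programs

Let $X=\{0,1\}^n$ and $N=2^n$. A *program* is a pair $w_0,w_1:X\to[0,1]$, neither identically zero. The run $s=(b,x)$ has weight $w(s)=w_b(x)$, and is *valid* if this weight is positive. Put
$$Z_b=\sum_x w_b(x),\qquad p_b=\frac{Z_b}{Z_0+Z_1},\qquad \pi_b=\frac{w_b}{Z_b},\qquad \pi(b,x)=p_b\pi_b(x).$$
Then $\pi$ is the distribution that the semantics of [11] assigns to the executions of Figure 1. The program is *balanced* if $Z_0=Z_1=1$.

Let $\theta_b$ be a median of $\pi_b(x)$ for $x\sim\pi_b$. Call $x$ *heavy* if $\pi_b(x)\ge\theta_b$ and *light* if $\pi_b(x)\le\theta_b$. Each class has mass at least $1/2$. The *size* of branch $b$ is $m_b=1/\theta_b$, which lies in $[1,2N]$. A branch that is uniform on a set $A$ has size $|A|$.

**Local moves.** A *local move* is one step of InferX inside a branch, with the proposal that flips each of the $n+1$ drawn values independently with probability $1/(n+1)$. It is reversible for $\pi_b$ and stays put with probability at least $1/4$. It proposes each single-bit change of $x$, with $c$ unchanged, with probability at least $1/(e(n+1))$.

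For $\tau\ge1$, a program is *$\tau$-mixing* if $\tau$ local moves from any valid run $(b,x)$ give a distribution within total variation distance $1/8$ of $\pi_b$.

**Samplers.** Access is black-box: a sampler chooses $s$, runs the program, and learns $w(s)$. This is the distribution information that InferX records.

A *$d$-run kernel* is a randomized procedure that receives a valid run and its weight, and makes at most $d$ further runs. It returns the given run or a valid run that it made. It is *correct* if it leaves $\pi$ invariant for every program. Reversibility is not required. A step of InferX, with any choice of proposals, is a correct 1-run kernel.

We model $S$ bits of *advice* by a family of $2^S$ correct kernels, from which one is selected with full knowledge of the program. A pool of $M$ runs per branch is $2Mn$ bits of advice.

The *crossing rate* $\psi$ of a kernel is the probability that one step, started from $\pi$, goes from branch 0 to branch 1. By invariance, the opposite move has the same probability. Hence $\kappa$ steps started from $\pi$ stay in a single branch with probability at least $1-2\kappa\psi$. On a balanced program, a reversible kernel with spectral gap $\gamma$ has $\psi\ge\gamma/4$.

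Throughout, $n$ is sufficiently large, and $u\lesssim v$ means $u\le n^Cv$ for an absolute constant $C$.

## 4 Algorithm

Algorithm 1 first collects stale runs and then uses them as proposals.

**Algorithm 1**

*Input:* a program, one valid run of each branch, and integers $\tau$, $M\le N$ and $\kappa$.

1. In each branch $c$, make $M\tau$ local moves from the given run, and put every $\tau$-th state into the pool. Let $\#_c(x)$ be the number of occurrences of $(c,x)$ in the pool.
2. Set $q_c(x)=\dfrac1{2N}+\dfrac{\#_c(x)}{2M}$. Let $(b,x)$ be either given run.
3. Repeat $\kappa$ times:
   - With probability $1/2$, make a local move.
   - Otherwise draw $x'\sim q_{1-b}$, and move to $(1-b,x')$ with probability $\min\left\{1,\dfrac{w_{1-b}(x')\,q_b(x)}{w_b(x)\,q_{1-b}(x')}\right\}$.
   - Output the current run.

There is also a *three-run variant* with no collection phase. It takes $M=1$ and uses the two given runs as its initial pool. Each local move is applied to the current run or to one of the two pool runs, chosen uniformly, and $q_c$ always refers to the present pool.

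For $m_0\ge m_1$, define
$$F(m_0,m_1,M)=\frac{m_1}{N}+\min\Big\{1,\frac M{m_0}\Big\}+\frac{m_0}{N}\min\Big\{1,\frac M{m_1}\Big\}.$$

**Theorem 4.1.** *On every program, the empirical distribution of the outputs of Algorithm 1, and of its three-run variant, converges almost surely to $\pi$. Suppose that the program is $\tau$-mixing, and number its branches so that $m_0\ge m_1$.*

1. *With probability at least $1-2e^{-M/64}$ over the pool, the chain in step 3 has spectral gap $\Omega(F(m_0,m_1,M)/\tau)$.*
2. *The three-run variant has spectral gap $\Omega(F(m_0,m_1,1)/\tau)$.*
3. *For all branch sizes, $F(m_0,m_1,M)\ge(M/N)^{2/3}$.*

A kernel that may make many runs can collect a new pool in every step, and can try many blind guesses before giving up. This gives a better exponent.

**Theorem 4.2.** *For every $\tau$ there is a family of $2^{2n}$ correct $d$-run kernels, with $d=O(\tau N^{1/3})$, such that on each balanced $\tau$-mixing program one of them has crossing rate at least $1/32$.*

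Both theorems are proved in Appendix A.

## 5 Lower Bounds

We begin with the bookkeeping that [11] rejects. Between steps, a *last-value sampler* stores only a branch $b$ and one valid run of each branch, with their weights. Its output is the stored run of branch $b$. A step may perform any computation. It then chooses a new $b$, and it may overwrite either stored run with a valid run of the same branch that it has just made.

The sampler has *bias at most $\varepsilon$* if, for every program, every stationary distribution $\nu$ of its state satisfies $|\nu(b=0)-p_0|\le\varepsilon$.

**Theorem 5.1.** *For every $\varepsilon<1/2$ there is a constant $C_\varepsilon$ with the following property. Suppose that a last-value sampler has bias at most $\varepsilon$, and makes at most $d\ge1$ runs per step in expectation. Then there is a program with exactly one valid run in each branch on which every step changes branch with probability at most $C_\varepsilon d/N$.*

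On this program the sampler holds every valid run in memory, yet it is no faster than blind guessing. The three-run variant has a constant spectral gap there. The threshold $1/2$ is sharp, since choosing $b$ by a fair coin has bias at most $1/2$.

The next theorem shows that Algorithm 1 makes essentially the best use of its pool.

**Theorem 5.2.** *Fix a family of $2^S$ correct 1-run kernels and powers of two $2\le m_1\le m_0\le N$. There is a balanced $n^{11}$-mixing program, whose branch $b$ has size between $m_b$ and $O(n^2m_b)$, on which every kernel in the family has*
$$\psi\lesssim F(m_0,m_1,S+n).$$
*In particular, for suitable $m_0,m_1$, every kernel in the family has $\psi\lesssim((S+n)/N)^{2/3}$.*

Our last theorem allows many runs per step.

**Theorem 5.3.** *For every $d\ge1$ and every family of $2^S$ correct $d$-run kernels, there is a balanced $n^{11}$-mixing program on which every kernel in the family has*
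$$\psi\lesssim\sqrt{\frac{(S+n)\,d^3}{N}},\qquad\text{and hence}\qquad\frac d\psi\gtrsim\Big(\frac N{S+n}\Big)^{1/3}.$$

By Theorem 4.2, the bound on $d/\psi$ is tight up to polynomial factors when $2n\le S\le\mathrm{poly}(n)$.

The same programs are easy if correctness on other programs is not required. Toss a fair coin, and make $O(n^{11}\log(1/\varepsilon))$ local moves from the given run of the chosen branch. The result is within $\varepsilon$ of $\pi$.

The proofs are in Appendices B–E.

## 6 Related work

Borgström et al. [3] continued the work of [11] by proving convergence of trace MCMC for a higher-order language. Neither paper bounds the rate of convergence. Zhou et al. [22] identify transitions between control paths as a practical bottleneck, and avoid them by treating each path separately. Theorems 5.2 and 5.3 give a worst-case justification for that choice.

A move between branches is a reversible jump [10]. Theorem 5.3 covers annealed jumps [14] with a bounded number of stages. Qin [19] proves that, for finitely many models and under mild conditions, geometric ergodicity within the models passes to the whole chain. His quantitative bounds, like other decomposition bounds [16, 20], take the flow between components as an input. We bound the largest flow that a correct kernel can provide, and we know of no earlier bounds of this kind.

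The ingredients of our algorithms are known. Carlin and Chib [6] tune moves between models by pilot runs, and jumps based on stored points appear in [1, 9]. The extra state used for Theorem 4.2 is the artificial atom of Brockwell and Kadane [5]. Our contribution to the upper bounds is their analysis.

The closest quantitative results concern estimating a sum of $N$ weights. With both weighted and uniform samples this takes about $N^{1/3}$ samples [2, 17], and our separation of heavy from light points comes from that work. Bressan et al. [4] study the related problem for reversible chains. Those lower bounds hide the value of a sum. In Theorems 5.2 and 5.3 both sums are known, and the sampler also receives advice.

We handle advice in Theorem 5.3 by a standard method, which bounds the probability of success in many independent trials [7, 12]. The term quadratic in $d$ in that proof parallels the preprocessing bound for discrete logarithms [8].

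## 7 Summary

For a black-box conditional with rapidly mixing branches, we have shown that keeping only the last run of each branch cannot be both fast and accurate. Stale runs that are stored separately can be used correctly. We have determined their benefit for kernels that make one run per step, and have shown that longer steps do not remove the exponential cost.

The programs of Theorems 5.2 and 5.3 contain large tables, and our bounds do not apply to tools that inspect the program text. These two theorems also do not cover kernels whose number of runs is bounded only in expectation, or that carry further mutable state between steps. We do not know whether Theorem 5.3 is tight when $S$ is exponential in $n$.

## A Proofs of Theorems 4.1 and 4.2

### A.1 Standard facts

A chain $P$ that is reversible for $\nu$ has Dirichlet form $\mathcal E(f)=\frac12\sum_{s,s'}\nu(s)P(s,s')(f(s)-f(s'))^2$. Its spectral gap is $\inf_f\mathcal E(f)/\mathrm{Var}_\nu f$. We use the following facts; see [15] for the first three.

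- If every starting state is within distance $\delta$ of $\nu$ after $t$ steps, then every nontrivial eigenvalue satisfies $|\lambda|^t\le2\delta$. So the local moves of a $\tau$-mixing program have gap at least $1-4^{-1/\tau}\ge1/(2\tau)$.
- Suppose that a chain has gap $\gamma$ and always stays put with probability at least $1/8$. Then its nontrivial eigenvalues have modulus at most $1-\min\{\gamma,1/4\}$. It is within distance $1/8$ of $\nu$ after $O(\gamma^{-1}\log(8/\min\nu))$ steps.
- (Cheeger.) Suppose that a multigraph has maximum degree at most $\Lambda$, and every set $U$ of at most half its vertices has at least $|U|$ boundary edges. Then $\sum_v(f(v)-\bar f)^2\le2\Lambda\sum_{\text{edges }vv'}(f(v)-f(v'))^2$, where $\bar f$ is the mean of $f$.
- (Chernoff.) A sum $Y$ of independent $[0,1]$-valued variables satisfies $\Pr(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$. Also, $\Pr(Y\ge R)\le2^{-R}$ for $R\ge6\,\mathbb EY$.

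### A.2 Two lemmas

**Lemma A.1.** *Let $\mu_0,\mu_1$ be distributions on disjoint finite sets. Let $J(x,y)\ge0$ have total mass $\alpha$, and marginals bounded pointwise by $\mu_0$ and $\mu_1$. Then*
$$\alpha\,(\mathbb E_{\mu_0}f-\mathbb E_{\mu_1}f)^2\le3\Big(\mathrm{Var}_{\mu_0}f+\mathrm{Var}_{\mu_1}f+\sum_{x,y}J(x,y)(f(x)-f(y))^2\Big).$$

*Proof:* Write the difference of the means as $(\mathbb E_{\mu_0}f-f(x))+(f(x)-f(y))+(f(y)-\mathbb E_{\mu_1}f)$. Square, apply Cauchy–Schwarz, and sum against $J$. ∎

Say that branch $b$ has *overlap* $(a,c)$ if some distribution $\varphi$ satisfies $\pi_b\ge a\varphi$ and $q_b\ge c\varphi$ pointwise. Put $\lambda_b=\min\{1,M/m_b\}$.

**Lemma A.2.** *Branch $b$ always has overlap $(1/2,\ m_b/(4N))$. If the program is $\tau$-mixing, then with probability at least $1-e^{-M/64}$ it also has overlap $(\lambda_b/128,\ 1/128)$. For $M=1$, the second overlap holds whenever the pool run is heavy.*

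*Proof:* For the first claim, let $\varphi$ be $\pi_b$ conditioned on the light points. On those points, $\pi_b\ge\varphi/2$ and $q_b\ge1/(2N)\ge m_b\pi_b/(2N)$.

For the second claim, put
$$v(x)=\min\{\pi_b(x)/\lambda_b,\ \#_b(x)/(8M)\}.$$
Since $\pi_b\ge\lambda_bv$ and $q_b\ge v$, it suffices to show that $v$ has mass at least $1/128$.

While the pool is being collected, call a heavy point *open* if $\#_b(x)/(8M)\le\pi_b(x)/(2\lambda_b)$. A heavy point that is not open has $\pi_b(x)<\#_b(x)/(4M)$, so such points have total mass at most $1/4$. The open points therefore have mass at least $1/4$. Given the past, the next pool run is open with probability at least $1/4-1/8=1/8$.

Every heavy point satisfies $\pi_b(x)/(2\lambda_b)\ge1/(2M)$. Thus adding an open point to the pool increases the mass of $v$ by $1/(8M)$. By stochastic domination and the Chernoff bound, this happens at least $M/16$ times, except with probability $e^{-M/64}$. For $M=1$, a heavy pool run gives mass $1/8$. ∎

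### A.3 Proof of Theorem 4.1

For a fixed pool, both moves are reversible for $\pi$. Since $q_0,q_1>0$, the chain on valid runs is irreducible, and convergence follows.

The three-run variant is reversible for $\pi\times\pi_0\times\pi_1$. Each of its communicating classes is a product whose first factor is the set of all valid runs. So its output also converges to $\pi$.

For claim 1, put $J(x,y)=\min\{\pi_0(x)q_1(y),\ \pi_1(y)q_0(x)\}$, and let $\alpha\le1$ be its mass. Overlaps $(a_0,c_0)$ and $(a_1,c_1)$ give $\alpha\ge\min\{a_0c_1,a_1c_0\}$. When all the overlaps of Lemma A.2 hold, the three combinations in Example 2 give
$$\alpha\ge\max\Big\{\frac{m_1}{8N},\ \frac{\lambda_0}{2^{14}},\ \frac{\lambda_1m_0}{512N}\Big\}=\Omega(F(m_0,m_1,M)).$$
Let $V=\sum_bp_b\mathrm{Var}_{\pi_b}f$ and $W=p_0p_1\sum_{x,y}J(x,y)(f(0,x)-f(1,y))^2$. The two kinds of move give $\mathcal E(f)\ge V/(4\tau)+W/2$. By Lemma A.1,
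$$\mathrm{Var}_\pi f=V+p_0p_1(\mathbb E_{\pi_0}f-\mathbb E_{\pi_1}f)^2\le\frac{4V+3W}{\alpha}\le\frac{16\tau}{\alpha}\,\mathcal E(f).$$

For claim 2, repeat this calculation with $\mu_b=\pi_b\times\pi_0\times\pi_1$ in place of $\pi_b$. The local moves form a product chain with gap at least $1/(6\tau)$. The new $J$ joins states that have the same pool, and equals the probability of that pool times the $J$ above. Its mass is $\mathbb E\alpha$. Both pool runs are heavy with probability at least $1/4$, so $\mathbb E\alpha=\Omega(F(m_0,m_1,1))$.

For claim 3, if $M\le m_1$, the three terms of $F$ have product $M^2/N^2$. Otherwise $F\ge\min\{1,M/m_0\}+m_0/N\ge\sqrt{M/N}\ge(M/N)^{2/3}$. ∎

### A.4 Proof of Theorem 4.2

The advice names one run of each branch. The kernel makes these two runs, and stays put if either is invalid. Otherwise it collects a pool from them with $M=\lceil N^{1/3}\rceil$, independently of the current run.

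Define a chain $P$ on the valid runs and one extra state $\bot$. With probability $1/2$ it makes a local move, which does nothing at $\bot$. Otherwise:

- From $(b,x)$ it moves to $\bot$ with probability $\min\{1,q_b(x)/w_b(x)\}$.
- From $\bot$ it picks a uniform $b$ and $x\sim q_b$, and moves there with probability $\min\{1,w_b(x)/q_b(x)\}$.

On every program, $P$ is reversible for the measure with weight $w$ on runs and weight 2 on $\bot$. The kernel makes $t$ steps of $P$. It returns the final state if that is a run, and the initial run otherwise. Since $w(s)P^t(s,s')$ is symmetric, the kernel is correct.

Now let the program be balanced and $\tau$-mixing, and let the advice name valid runs. With probability at least $1/2$, all the overlaps of Lemma A.2 hold. Then $u_b=\min\{\pi_b,q_b\}$ has mass at least
$$\max\{m_b/(4N),\ \lambda_b/128\}\ge\sqrt{M/N}/128=:\alpha.$$
The stationary law $\nu$ of $P$ gives mass $1/4$ to each branch. Put
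$$T=\tfrac14\sum_b\Big(\mathrm{Var}_{\pi_b}f+\sum_xu_b(x)(f(b,x)-f(\bot))^2\Big).$$
Then $\mathcal E(f)\ge T/(4\tau)$. Lemma A.1, applied to $\pi_b$ and the point mass at $\bot$, gives $\mathrm{Var}_\nu f\le\mathbb E_\nu(f-f(\bot))^2\le4T/\alpha$. So $P$ has gap at least $\alpha/(16\tau)$.

Choose $t=O(\tau N^{1/3})$ so that the nontrivial eigenvalues of $P^t$ have modulus at most $1/6$. Under $\nu$, the probability of starting in branch 0 and ending in branch 1 is then at least $\frac1{16}-\frac16\cdot\frac3{16}=\frac1{32}$. Under $\pi$ it is twice as large. Averaging over the pool gives $\psi\ge1/32$. ∎

## B Proof of Theorem 5.1

Put $\eta=1-2\varepsilon$, $k=\lceil4/\eta\rceil$ and $m=k^2$. By taking $C_\varepsilon\ge m$, we may assume $N\ge m$. For nonempty $A\subseteq X$, let $\mathcal P_A$ be the program with $w_0=\mathbf 1_A/k$ and $w_1=\mathbf 1_{\{0^n\}}$. On this program, a state of the sampler is a pair $(b,z)$ with $z\in A$.

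On $\mathcal P_{\{z\}}$ there are two states. Let $a_z$ be the probability of moving from branch 0 to branch 1, and $a'_z$ that of moving back. Put $\gamma_z=a_z+a'_z$ and $\gamma=\min_z\gamma_z$. We must bound $\gamma$, so assume $\gamma>0$. Here $p_0=1/(k+1)$, and the bias bound gives
$$a'_z/\gamma_z\le1/(k+1)+\varepsilon.\tag{1}$$

Let $Q(z,z')$ be the probability that a step on $\mathcal P_{\{z\}}$ makes the run $(0,z')$, summed over the two starting states. Then $\sum_{z'}Q(z,z')\le2d$. By averaging, some set $A$ of size $m$ satisfies
$$\sum_{z,z'\in A,\ z\ne z'}Q(z,z')\le\delta:=\frac{2dm^2}{N-1}.$$

From $(b,z)$, a step on $\mathcal P_A$ behaves as on $\mathcal P_{\{z\}}$ until it runs another point of $A$. Let $P$ be the transition matrix on $\mathcal P_A$. Let $P^\circ$ be the matrix that keeps $z$ and changes $b$ as on $\mathcal P_{\{z\}}$. Corresponding rows of $P$ and $P^\circ$ are within total variation distance $\delta$.

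Define $f(b,z)=\mathbf 1\{b=0\}/\gamma_z$. It takes values in $[0,1/\gamma]$, so $|Pf-P^\circ f|\le\delta/\gamma$. Moreover,
$$(P^\circ f-f)(b,z)=a'_z/\gamma_z-\mathbf 1\{b=0\}.$$
Let $\nu$ be stationary for $P$. Then $\mathbb E_\nu(Pf-f)=0$, and (1) gives
$$\nu(b=0)\le\frac1{k+1}+\varepsilon+\frac\delta\gamma.$$
On $\mathcal P_A$ we have $p_0=k/(k+1)$, so also $\nu(b=0)\ge k/(k+1)-\varepsilon$. Therefore $\delta/\gamma\ge\eta-2/(k+1)\ge\eta/2$, and $\gamma\le2\delta/\eta\le C_\varepsilon d/N$. ∎

## C A Rapidly Mixing Random Branch

Let $m=2^k$ with $1\le k\le n$. Call the first $k$ bits of a point of $X$ its *name*, and the remaining bits its *tag*. Put $D=32n$ and $\Lambda=6D(n+1)$.

Let $G$ be a random directed graph on the $m$ names. Each ordered pair of distinct names is an arc independently with probability $\min\{1,D/m\}$. Give each vertex $v$ an independent uniform tag $\sigma(v)$, and put $\ell(v)=(v,\sigma(v))\in X$.

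For an ordered pair $e=(v,v')$ and $0\le t\le n$, let $z_\sigma(e,t)$ consist of the first $t$ bits of $\ell(v')$ followed by the last $n-t$ bits of $\ell(v)$. As $t$ grows, these points form a *trail* from $\ell(v)$ to $\ell(v')$ that changes at most one bit at a time. The name of $z_\sigma(e,t)$ does not depend on $\sigma$, and its tag is uniform.

A *slot* is a pair $(e,t)$ in which $e$ is an arc. The *load* of a name is the number of slots whose point has that name. Let $A=A(G,\sigma)$ be the set of the points of all slots. Call $G$ *good* if every load is at most $\Lambda$, and every set $U$ of at most $m/2$ vertices has at least $|U|$ outgoing arcs. In a good graph, every vertex meets at most $\Lambda$ arcs.

**Lemma C.1.** *$G$ is good with probability $1-o(1)$, uniformly in $k$.*

*Proof:* Fix a name $y$ and a value of $t$. At most $m$ ordered pairs $e$ give $z_\sigma(e,t)$ the name $y$. More than $6D$ of them are arcs with probability at most $2^{-6D}$. A union bound over $y$ and $t$ bounds all loads.

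If $m\le D$, the graph is complete and the expansion condition holds. Otherwise a set $U$ has at least $D|U|/2$ outgoing arcs in expectation. It has fewer than $|U|$ with probability at most $e^{-2n|U|}$. There are at most $2^{nj}$ sets of size $j$, so a union bound applies. ∎

**Lemma C.2.** *If $G$ is good, then for every $\sigma$ we have $m\le|A|\le\Lambda m$, and a branch that is uniform on $A$ is $n^{11}$-mixing.*

*Proof:* Every name has load between 1 and $\Lambda$, which gives the bounds on $|A|$.

Let $\mathcal D$ be the sum of $(f(x)-f(x'))^2$ over unordered pairs in $A$ that differ in one bit. Let $\mathcal D_e$ be the part of this sum along the trail of the arc $e$. The load bound gives $\sum_e\mathcal D_e\le\Lambda\mathcal D$. Any two points on the trail of $e$ satisfy $(f(x)-f(x'))^2\le n\mathcal D_e$.

Let $\bar f$ be the mean of $f(\ell(v))$. Cheeger's inequality gives $\sum_v(f(\ell(v))-\bar f)^2\le2n\Lambda^2\mathcal D$. Comparing each point of $A$ with the start of a trail through it, we get
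$$\sum_{x\in A}(f(x)-\bar f)^2\le2(n+1)\Lambda\cdot2n\Lambda^2\mathcal D+2(n+1)n\Lambda\mathcal D=O(n^8)\,\mathcal D.$$
The Dirichlet form of the local move is $\Omega(\mathcal D/(n|A|))$. Its gap is therefore $\Omega(n^{-9})$, and it mixes in $O(n^{10})$ steps. ∎

For a function $f$ and a set $B$, write $f(B)=\sum_{x\in B}f(x)$.

**Lemma C.3.** *Fix a good $G$, a function $f:X\to[0,1]$ and $r\ge1$. Put $\chi=2\Lambda(n+1)$. Except with probability $\chi2^{-r}$ over the tags,*
$$f(A)\le\chi\big(6\Lambda m\,f(X)/N+r\big).$$

*Proof:* The point of a slot depends on two tags, and each tag affects at most $\Lambda(n+1)$ slots. As in [13], greedy colouring splits the slots into $\chi$ classes, each consisting of independent points. The expected sum of $f$ over all slots is at most $\Lambda mf(X)/N$. Apply the Chernoff bound to each class. ∎

## D Proof of Theorem 5.2

Consider a correct 1-run kernel $P$ and runs $s,s'$ in different branches. The probability $P(s,s')$ depends on the program only through $w(s)$ and $w(s')$. Invariance on the program whose only valid runs are $s$ and $s'$ therefore gives, for every program,
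$$w(s)P(s,s')=w(s')P(s',s).\tag{2}$$

Fix good graphs on $m_0$ and $m_1$ names. Draw their tags independently, obtaining sets $A_0,A_1$, and put $w_b=\mathbf 1_{A_b}/|A_b|$. By Lemma C.2, this program is balanced and $n^{11}$-mixing, and has the stated sizes.

Fix a kernel and candidate values $a_b\in[m_b,\min\{\Lambda m_b,N\}]$ for $|A_b|$. Let $Q_b(x,y)$ be the probability that the kernel makes the run $(1-b,y)$ when it is given $(b,x)$ with weight $1/a_b$. For all $x,y\in X$, define
$$J(x,y)=\min\Big\{\frac{Q_0(x,y)}{a_0},\frac{Q_1(y,x)}{a_1}\Big\},\qquad h(y)=a_1\sum_{x\in X}J(x,y),\qquad g(x)=a_0\sum_{y\in A_1}J(x,y).$$
Both $h$ and $g$ take values in $[0,1]$. The function $h$ is not random, and $g$ depends only on $A_1$. Also,
$$h(X)\le a_1N/a_0,\qquad g(X)=a_0\,h(A_1)/a_1.$$

Put $r=S+3n$. Apply Lemma C.3 to $h$ and $A_1$, and then, given $A_1$, to $g$ and $A_0$. There are at most $2^SN^2$ choices of kernel and candidates, so the total failure probability is at most $2\chi2^{-n}<1$. Fix tags for which nothing fails, and take $a_b=|A_b|$. Using also $h(A_1)\le a_1$, we obtain
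$$\frac{h(A_1)}{a_1}\lesssim\frac{m_1}{m_0}+\min\Big\{1,\frac r{m_1}\Big\}.$$
By (2), the stationary flow from $(0,x)$ to $(1,y)$ is at most $J(x,y)/2$. Hence
$$\psi\le\frac{g(A_0)}{2a_0}\lesssim\frac{m_0}{N}\cdot\frac{h(A_1)}{a_1}+\frac r{m_0}\lesssim\frac{m_1}N+\frac{m_0}N\min\Big\{1,\frac r{m_1}\Big\}+\frac r{m_0}.$$
Since $\psi\le1$ and $r\le3(S+n)$, this proves the first claim.

The second claim is trivial if $r>N$. Otherwise let $m_0$ and $m_1$ be $r^{1/3}N^{2/3}$ and $r^{2/3}N^{1/3}$, rounded down to powers of two. All three terms are then $O((r/N)^{2/3})$. ∎

## E Proof of Theorem 5.3

The proof has three parts. Correctness limits the total flow out of branch 0, however many runs that branch contains. So a kernel can rarely leave a fresh random copy of the branch. Finally, a kernel started at a random point of the true branch can rarely tell it from a fresh copy.

Put $r=S+2n$. We may assume $rd^3\le N$, since otherwise the bound on $\psi$ is trivial. Let $m$ be $\sqrt{rdN}$, rounded down to a power of two. Fix one kernel of the family and an integer $a\in[m,\min\{\Lambda m,N\}]$.

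For nonempty $B\subseteq X$, the *program on $B$* has $w_0=\mathbf 1_B/a$ and $w_1=\mathbf 1_{\{0^n\}}$. Let $\mathrm{exit}(B,x)$ be the probability that a step from $(0,x)$ on this program ends in branch 1. Invariance at the only run of branch 1 gives
$$\sum_{x\in B}\mathrm{exit}(B,x)\le a\qquad\text{for every }B.\tag{3}$$

A *trial* on $(G,\sigma)$ picks a vertex $v$, an index $1\le i\le\Lambda$ and $0\le t\le n$, all uniformly. It fails if $v$ has fewer than $i$ outgoing arcs. Otherwise let $e$ be the $i$-th such arc in lexicographic order. The trial makes one step of the kernel from $z_\sigma(e,t)$, on the program on $A(G,\sigma)$.

The trial *probes* at most $d+2$ names: $v$, the name of its starting point, and the names of its runs in branch 0. It *succeeds* if the step ends in branch 1 and every probed name has load at most $\Lambda$. Let $\phi(G,\sigma)$ be the probability of success.

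An *ideal trial* is defined in the same way, except that it first draws a fresh tag function $\sigma'$. It starts from $z_{\sigma'}(e,t)$ and uses the program on $A(G,\sigma)\cup A(G,\sigma')$.

**Lemma E.1.** *For every $G$ and $\sigma$, an ideal trial succeeds with probability $p^*\le4\Lambda^2(d+1)m/N$.*

*Proof:* Put $R=1+\lfloor N/(2\Lambda(d+1)m)\rfloor$. Draw independent tag functions $\sigma_1,\dots,\sigma_R$. Let $B$ be the union of $A(G,\sigma)$ and the $R$ copies $A(G,\sigma_j)$.

Condition on a successful ideal trial with $\sigma'=\sigma_j$. Its starting point and its runs in branch 0 are at most $d+1$ points, whose names have load at most $\Lambda$. Each lies in a given other copy with probability at most $\Lambda m/N$. So with probability at least $1/2$, none lies in any other copy. In that case the same random choices give the same step on the program on $B$, from a starting point that belongs to no other copy.

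Now sum over $j$. Each starting point is counted for at most one $j$, and for at most $\Lambda$ of the $m\Lambda(n+1)$ triples $(v,i,t)$. By (3),
$$\frac{Rp^*}2\le\frac{\Lambda}{m\Lambda(n+1)}\ \mathbb E\sum_{x\in B}\mathrm{exit}(B,x)\le\frac am\le\Lambda.$$
The choice of $R$ gives the claim. ∎

**Lemma E.2.** *For random $G$ and $\sigma$, we have $\mathbb E\,\phi(G,\sigma)^r\le p^r$, where $p\lesssim rd^2/m+dm/N$.*

*Proof:* The expectation is the probability that $r$ independent trials on the same $(G,\sigma)$ all succeed. We perform the trials in order, and reveal $G$ and $\sigma$ only as needed.

To probe a name $y$, test one by one all untested ordered pairs whose trail would contain a point named $y$. Stop with failure as soon as the load of $y$ exceeds $\Lambda$. A vertex is *seen* when it is chosen as $v$ or is an endpoint of an arc that has been found. Its tag is drawn at that moment. Once $y$ has been probed, all points of $A$ named $y$ are known.

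At all times, the untested pairs and undrawn tags are independent and have their original distributions. Each trial sees at most $L=2\Lambda(d+2)+3$ new vertices. Condition on the history of some earlier successful trials, and consider the next one.

*Colours.* Colour all previously seen vertices blue, and colour $v$ red. A newly seen vertex is red if the arc that reveals it has a red endpoint, and is blue otherwise. Stop with a *collision* if $v$ had already been seen, or if an arc is found between a red and a blue vertex.

At most $2L\cdot rL$ tests are made on pairs that already have different colours. Each finds an arc with conditional probability at most $D/m$. Hence
$$\Pr(\text{collision})\le\frac{rL}m+\frac{2rL^2D}m\le\frac{3DrL^2}m.$$
Without a collision, the endpoints of every arc found have the same colour, and those of the starting arc are red.

*Coupling.* Extend the tags drawn in earlier trials at random to a function $\sigma$, and draw an independent function $\sigma'$. In the present trial, give blue vertices their tags from $\sigma$ and red vertices their tags from $\sigma'$. This does not change the distribution of the trial, because each colour is determined before the corresponding tag is read.

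Run an ideal trial with the same $G$, $\sigma$, $\sigma'$ and random choices. Suppose that the actual trial succeeds without a collision. The two trials then have the same starting point. They receive the same answers, unless a run of the actual trial equals the point of a red slot under $\sigma$, or of a blue slot under $\sigma'$.

The actual trial never reads $\sigma$ on red vertices or $\sigma'$ on blue vertices. Given its history, these tags are still independent and uniform. Each of its runs shares its name with at most $\Lambda$ slots, so the answers differ with probability at most $d\Lambda m/N$.

By Lemma E.1, the conditional probability that the trial succeeds is at most
$$p=\frac{3DrL^2}m+\frac{d\Lambda m}N+\frac{4\Lambda^2(d+1)m}N.$$
Multiplying over the $r$ trials proves the lemma. ∎

By the choice of $m$, we have $p\lesssim\sqrt{rd^3/N}$. Markov's inequality gives $\Pr(\phi>2p)\le2^{-r}$. There are at most $2^SN$ choices of the kernel and of $a$, and $2^SN2^{-r}=2^{-n}$. With Lemma C.1, we obtain a good $G$ and tags $\sigma$ such that $\phi\le2p$ for all these choices.

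Take the program on $A=A(G,\sigma)$ with $a=|A|$. It is balanced, and it is $n^{11}$-mixing by Lemma C.2. Every point of $A$ is the starting point for some triple $(v,i,t)$, and all loads are at most $\Lambda$. Thus every kernel of the family has
$$\psi=\frac1{2|A|}\sum_{x\in A}\mathrm{exit}(A,x)\le\Lambda(n+1)\,\phi\lesssim\sqrt{\frac{rd^3}N}.$$
Finally, $\psi\le1$ gives $d/\psi\gtrsim\max\{d,\sqrt{N/(rd)}\}\ge(N/r)^{1/3}$. Since $r\le2(S+n)$, the theorem follows. ∎
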